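# The Sample Complexity of Learning Sobolev Operators with respect to Gibbs Measures: A Weyl Law in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian inputs, the number of linear samples needed to learn a Sobolev operator to a given accuracy is known exactly. We ask what becomes of this number when the Gaussian measure is multiplied by a density $e^{-\Phi}$, as when a prior is replaced by a posterior. Classical perturbation arguments compare errors up to a constant factor. Under the curse of sample complexity, this leaves the number of samples undetermined by an unbounded factor. We prove that the two sample complexities are asymptotically equal for every Gaussian measure on a Hilbert space and every Lipschitz $\Phi$. A quadratic term in $\Phi$ divides the sample complexity by a Fredholm determinant. For Hölder potentials we find a threshold with no finite-dimensional counterpart: the critical Hölder exponent is the summability exponent of the covariance eigenvalues. For power-law spectra, we also show that a bounded measurable $\Phi$ never lowers the asymptotic error and raises it only to second order in its oscillation. The main tool is a stability estimate for heat kernels with dimension-independent constants.

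**Keywords:** Operator learning; Sample complexity; Gibbs measures; Weyl law.

## 1 Introduction

This paper concerns the dependence of the sample complexity of operator learning on the input distribution. Section 1.1 poses the question and reviews related work. Section 1.2 states the results, Section 1.3 describes what remains open, and Section 1.4 fixes notation.

### 1.1 Motivation and literature review

#### 1.1.1 Sample complexity of operator learning

Classes of operators with finite regularity cannot be learned at algebraic rates (Kovachki et al., 2024; Adcock et al., 2024, 2025). For a Gaussian measure $\mu$ with PCA eigenvalues $\lambda_i$, Adcock et al. (2024, Thm. 4.4) gave this curse an exact form. On the Sobolev unit ball, and on its Lipschitz elements, the smallest worst-case error from $m$ adaptive linear samples is the $(m+1)$st largest of the numbers
$$\Big(1+\sum_i\gamma_i/\lambda_i\Big)^{-1/2},$$
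where $\gamma$ ranges over finitely supported multi-indices. The number $m_\mu(\varepsilon)$ of samples needed for accuracy $\varepsilon$ is therefore a count of lattice points. Higher regularity and pointwise algorithms are treated in Adcock et al. (2026).

Beyond the Gaussian case, the closest results we know concern Lipschitz balls and point samples. Liu (2026) determines the order of the error for certain product measures and leaves correlated non-Gaussian inputs open. Bizeul and Klartag (2025) treat log-concave measures in finite dimensions.

#### 1.1.2 Gibbs measures

Bayesian posteriors and laws of conditioned diffusions typically have the form $\nu\propto e^{-\Phi}\mu$ (Stuart, 2010). In general, such a measure has neither independent coordinates nor an explicit eigenbasis. We ask whether the Gaussian lattice count still gives its sample complexity:
$$m_\nu(\varepsilon)\sim m_\mu(\varepsilon)\qquad(\varepsilon\to0).\tag{1.1}$$
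We call (1.1) the *Weyl law* for $\nu$, since both sides count eigenvalues.

This is much more delicate than a comparison of errors. If $\lambda_i\asymp i^{-\alpha}$, then $\log m_\mu(\varepsilon)\asymp\varepsilon^{-2/(\alpha+1)}$ by Lemma 4.3 below. A constant factor in the error thus corresponds to a power of the sample size.

#### 1.1.3 Perturbation of spectra and heat kernels

On a bounded Euclidean domain, a density bounded above and below does not affect the leading term in Weyl's law (Birman and Solomyak, 1972). Dimension-free perturbation results lose a fixed factor. This applies to the functional inequalities of Holley and Stroock (1987) and Aida and Shigekawa (1994), and to the eigenvalue bounds obtained from Lipschitz transport maps (Milman, 2018; Fathi et al., 2024). Heat kernels are stable under measurable perturbations (Chen et al., 1998), but with dimension-dependent constants.

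Our heat kernel estimate builds on the differentiation of $L^q$-norms due to Gross (1975). Its use for kernel bounds goes back to Davies (1989) and, with sharp constants, Bakry et al. (1997). The range $q<1$ is due to Borell (1982). We apply the method to a quotient of two kernels, integrated against a bridge measure. We also use the representation of traces by periodic Gaussian processes (Høegh-Krohn, 1974). The counting arguments in Section 3 are in the spirit of Bateman and Erdős (1956).

### 1.2 Contributions

*1.* Section 3 treats arbitrary Gaussian measures $\mu$, with covariance operator $\Sigma$.

**Result 1 (Weyl law; Theorem 3.2).** *The Weyl law holds for every Lipschitz $\Phi$. If $\Phi$ contains an additional term $\frac12\langle GX,X\rangle$ with $G$ bounded and nonnegative, then*
$$m_\nu(\varepsilon)/m_\mu(\varepsilon)\to\det(I+\Sigma G)^{-1}.$$

*2.* Our main result, in Section 4, determines how much regularity is needed. Let $p^*=\inf\{p>0:\lambda\in\ell^p\}$.

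**Result 2 (Critical Hölder exponent; Theorem 4.2).** *If $\theta>p^*$, the Weyl law holds for every $\theta$-Hölder $\Phi$. If $\theta<p^*$, there is a bounded $\theta$-Hölder $\Phi$ for which $m_\nu/m_\mu$ is unbounded. For $\lambda_i\asymp i^{-\alpha}$, the law holds for all $\theta$-Hölder potentials if and only if $\theta>1/\alpha$.*

Thus $\theta=1$ is the only Hölder exponent that works for all Gaussian measures. For Brownian motion in $L^2(0,1)$, the threshold is $1/2$.

*3.* Finally, we drop continuity and compare the optimal errors $\Theta_m$. The min–max principle confines their ratio to $[e^{-a/2},e^{a/2}]$, where $a$ is the oscillation of $\Phi$. Asymptotically, much more is true.

**Result 3 (Bounded potentials; Theorem 4.4).** *If $\lambda_i\asymp i^{-\alpha}$ and $\Phi$ is measurable with oscillation at most $a\le1$, then*
$$1\le\liminf_{m\to\infty}\frac{\Theta_m(\nu)}{\Theta_m(\mu)}\le\limsup_{m\to\infty}\frac{\Theta_m(\nu)}{\Theta_m(\mu)}\le1+Ca^2.$$
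*The order $a^2$ is attained.*

### 1.3 Limitations and future work

The results are asymptotic and concern linear samples and Sobolev balls. In the borderline case where $\theta=p^*<1$ and $i\lambda_i^\theta\to0$, we prove the Weyl law only in an averaged form. We do not determine the best constant in Result 3, and we do not treat potentials of superquadratic growth.

### 1.4 Basic notation

Let $\mathcal X$ and $\mathcal Y\ne\{0\}$ be real separable Hilbert spaces with $\dim\mathcal X=\infty$. The measure $\mu$ on $\mathcal X$ is centered, Gaussian and nondegenerate. Its PCA eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are summable. We write $x_i$ for the PCA coordinates and put $\omega_i=1/\lambda_i$.

We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if the ratio is bounded above and below. Constants $c,C>0$ may change from line to line. The oscillation of $\Phi$ is $\operatorname{osc}\Phi=\sup\Phi-\inf\Phi$.

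We use unweighted Sobolev spaces. The weighted spaces of Adcock et al. (2024) are included whenever $\sum_i\lambda_i/b_i^2<\infty$, by regarding $\mu$ as a measure on their space $\mathcal X_{\boldsymbol b}$.

## 2 Sobolev spaces and adaptive $m$-widths

We first express the sample complexity as an eigenvalue count.

### 2.1 Preliminaries

Let $\Gamma$ be the set of finitely supported multi-indices, and put $|\gamma|_\omega=\sum_i\gamma_i\omega_i$. The form $\int\|\nabla f\|^2d\mu$ is generated by $\mathcal A=\sum_i(-\partial_i^2+\omega_ix_i\partial_i)$. The normalized Hermite polynomials $H_\gamma$ are an eigenbasis, with eigenvalues $|\gamma|_\omega$. Set
$$N(E)=\#\{\gamma:|\gamma|_\omega\le E\},\qquad Z(t)=\sum_\gamma e^{-t|\gamma|_\omega},\qquad U(t)=-\frac{Z'(t)}{Z(t)}=\sum_i\frac{\omega_i}{e^{t\omega_i}-1}.$$
By Mehler's formula, the kernel of $e^{-t\mathcal A}$ with respect to $\mu$ is
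$$M_t(x,y)=\prod_i(1-e^{-2t\omega_i})^{-1/2}\exp\left(\frac{\omega_i\big(2x_iy_i-e^{-t\omega_i}(x_i^2+y_i^2)\big)}{4\sinh t\omega_i}\right).\tag{2.1}$$
Under the probability measure $\mu_t=M_t(x,x)\mu/Z(t)$, the coordinates are independent centered Gaussians with variances $\lambda_i\coth(t\omega_i/2)$.

We use the same symbols for finitely many coordinates. If $\Phi\in C_c^\infty(\mathbb R^n)$, multiplication by $e^{-\Phi/2}$ transforms the generator of $\int\|\nabla f\|^2e^{-\Phi}d\mu$ into
$$\mathcal A+V,\qquad V=\tfrac14\|\nabla\Phi\|^2+\tfrac12\mathcal A\Phi.\tag{2.2}$$

### 2.2 The space $W^{1,2}_\nu(\mathcal X;\mathcal Y)$

Let $\Phi=\Phi_1+\Phi_2$, with $\Phi_1$ Lipschitz and $\Phi_2$ bounded and Borel measurable. Let $\nu$ be the probability measure proportional to $e^{-\Phi}\mu$.

For $0<\theta\le1$, we call $\Phi$ *$\theta$-Hölder* if $|\Phi(X)-\Phi(X')|\le C\|X-X'\|^\theta$ whenever $\|X-X'\|\le1$. Such potentials have the above form. Indeed, for $0<r\le1$, subdividing a segment gives $|\Phi(X)-\Phi(X')|\le Cr^\theta+Cr^{\theta-1}\|X-X'\|$ for all $X,X'$. Hence $\Phi_1(X)=\inf_{X'}\{\Phi(X')+Cr^{\theta-1}\|X-X'\|\}$ satisfies
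$$\operatorname{Lip}(\Phi_1)\le Cr^{\theta-1},\qquad|\Phi-\Phi_1|\le Cr^\theta.\tag{2.3}$$

Write $\mathcal FC_b^1$ for the cylindrical functionals of class $C_b^1$.

**Lemma 2.1.** *The gradient on $\mathcal FC_b^1$ is closable in $L^2_\nu$. Multiplication by $e^{-\Phi_1/2}$ is an isomorphism from the domain $W^{1,2}_\nu$ of its closure onto $W^{1,2}_\mu$.*

*Proof.* A Lipschitz functional is a limit in $W^{1,2}_\mu$ of elements of $\mathcal FC_b^1$ with no larger Lipschitz constant or supremum norm. To see this, truncate and mollify the conditional expectations in Adcock et al. (2024, App. D). Thus $\|\nabla\Phi_1\|\le\operatorname{Lip}(\Phi_1)$ almost everywhere. The identity
$$\nabla(e^{-\Phi_1/2}f)=e^{-\Phi_1/2}\big(\nabla f-\tfrac12f\nabla\Phi_1\big)\tag{2.4}$$
shows that the multiplication is bounded above and below for the Sobolev norms, as it is for the $L^2$-norms. This gives closability and closed range.

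By dominated convergence, bounded Lipschitz functionals belong to $W^{1,2}_\nu$. For $g\in\mathcal FC_b^1$, the range therefore contains $e^{-(\Phi_1-n)_+/2}g$, which tends to $g$ as $n\to\infty$. $\square$

In particular, $W^{1,2}_\nu$ embeds compactly in $L^2_\nu$. Let $0=E_1(\nu)\le E_2(\nu)\le\dots$ be the eigenvalues of the form $\int\|\nabla f\|^2d\nu$, and set
$$N_\nu(E)=\#\{j:E_j(\nu)\le E\},\qquad Z_\nu(t)=\sum_je^{-tE_j(\nu)}.$$
The space $W^{1,2}_\nu(\mathcal X;\mathcal Y)=W^{1,2}_\nu\otimes\mathcal Y$ has squared norm $\int(\|F\|^2+\|DF\|_{\rm HS}^2)\,d\nu$.

### 2.3 Adaptive $m$-widths

We follow Adcock et al. (2024, Defs. 4.1–4.3). An adaptive sampling operator $\mathcal L:L^2_\nu(\mathcal X;\mathcal Y)\to\mathcal Y^m$ has components that are bounded and linear once the preceding samples are fixed. It must also satisfy $\mathcal L(Yf)=\widetilde Y\widetilde{\mathcal L}(f)$ for some nonzero $Y,\widetilde Y\in\mathcal Y$ and some scalar adaptive sampling operator $\widetilde{\mathcal L}$.

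Let $\mathcal K$ be the unit ball of $W^{1,2}_\nu(\mathcal X;\mathcal Y)$ or the set of its Lipschitz elements. With $\mathcal T$ ranging over all reconstruction maps, define
$$\Theta_m(\nu)=\inf_{\mathcal L,\mathcal T}\sup_{F\in\mathcal K}\|F-\mathcal T(\mathcal L(F))\|_{L^2_\nu},\qquad m_\nu(\varepsilon)=\min\{m:\Theta_m(\nu)\le\varepsilon\}.$$

**Proposition 2.2.** *For both choices of $\mathcal K$, we have $\Theta_m(\nu)=(1+E_{m+1}(\nu))^{-1/2}$.*

*Proof.* This is the standard Hilbert space argument. Projection onto the first $m$ eigenfunctions gives the upper bound.

For $\eta>0$, density provides an $(m+1)$-dimensional subspace of $\mathcal FC_b^1$ with Rayleigh quotients at most $E_{m+1}(\nu)+\eta$. It contains an $f$ of Sobolev norm one that is annihilated by the $m$ functionals which $\widetilde{\mathcal L}$ selects when all answers are zero. The operators $\pm Yf/\|Y\|$ have the same samples. One of them therefore has error at least $\|f\|_{L^2_\nu}\ge(1+E_{m+1}(\nu)+\eta)^{-1/2}$. $\square$

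Thus $m_\nu(\varepsilon)$ is the left limit of $N_\nu$ at $\varepsilon^{-2}-1$. In particular, $m_\nu/m_\mu$ and $N_\nu/N$ have the same upper and lower limits.

**Lemma 2.3 (Elementary comparisons).** *Let $\nu'\propto e^{-\Psi}\nu$.*

*(i) If $\operatorname{osc}\Psi\le a$, then $e^{-a}E_j(\nu)\le E_j(\nu')\le e^aE_j(\nu)$.*

*(ii) If $\Psi$ is $L$-Lipschitz, then $|E_j(\nu')^{1/2}-E_j(\nu)^{1/2}|\le L/2$.*

*Proof.* In (i), Rayleigh quotients change by a factor of at most $e^a$. In (ii), formula (2.4) shows that $f\mapsto e^{-\Psi/2}f$ changes their square roots by at most $L/2$. Apply the min–max principle. $\square$

## 3 Lipschitz potentials

By Lemma 2.3, a Lipschitz potential moves an eigenvalue near $E$ by $O(\sqrt E)$. We show that summability of $\lambda$ makes $N$ insensitive to such shifts.

### 3.1 Relation to anisotropic total degree index sets

Let $N_j(y)$ count the $\gamma\in\mathbb N_0^j$ with $|\gamma|_\omega\le y$, and put $\Omega_j=\omega_1+\dots+\omega_j$. Attaching a unit cube to each lattice point gives the bounds of Beged-Dov (1972):
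$$\frac{y^j}{j!\,\omega_1\cdots\omega_j}\le N_j(y)\le\frac{(y+\Omega_j)^j}{j!\,\omega_1\cdots\omega_j},\qquad y\ge0.\tag{3.1}$$

Let $\mathbb P_E$ be the uniform distribution on $\{\gamma\in\Gamma:|\gamma|_\omega\le E\}$, and put $Y_j=E-\sum_{i>j}\gamma_i\omega_i$. A tail $(\gamma_i)_{i>j}$ has $N_j(Y_j)$ completions in this set. Conditioning on the tail and using (3.1), we obtain
$$\frac{N(E-h)}{N(E)}\ge\mathbb P_E(Y_j>\ell)\left(\frac{\ell-h}{\ell+\Omega_j}\right)^j,\qquad0<h<\ell.\tag{3.2}$$

**Lemma 3.1.** *For every $R>0$, as $E\to\infty$,*
$$\mathbb P_E(Y_2\le R\sqrt E)\to0,\qquad N(E\pm R\sqrt E)\sim N(E).$$

*Proof.* Put $\ell=R\sqrt E$ and fix $n\ge3$. The event $Y_2\le\ell$ forces $|\gamma|_\omega>E-\ell-1$. Conditioning on $(\gamma_i)_{i>n}$ gives
$$\mathbb P_E(Y_2\le\ell,\ Y_n\ge E/2)\le1-\left(\frac{E/2-\ell-1}{E/2+\Omega_n}\right)^n\to0.$$

Now fix $i>n$ and $k\ge1$. Subtracting $k$ from $\gamma_i$ maps the tails with $0\le Y_2\le\ell$ and $\gamma_i\ge k$ injectively to tails with $Y_2\ge k\omega_i$. Comparing numbers of completions, we get
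$$\mathbb P_E(Y_2\le\ell,\ \gamma_i\ge k)\le\frac{N_2(\ell)}{N_2(k\omega_i)}\le\frac{(\ell+\Omega_2)^2}{k^2\omega_i^2}.$$
If $Y_n<E/2$, then $\sum_{i>n}\gamma_i\omega_i>E/2$. Markov's inequality yields
$$\mathbb P_E(Y_2\le\ell,\ Y_n<E/2)\le\frac2E\sum_{i>n}\sum_{k\ge1}\omega_i\frac{(\ell+\Omega_2)^2}{k^2\omega_i^2}\le\frac{4(\ell+\Omega_2)^2}{E}\sum_{i>n}\lambda_i.$$
Let $E\to\infty$ and then $n\to\infty$ to obtain the first claim. The second follows from (3.2) with $j=2$, $h=R\sqrt E$ and $\ell=R'\sqrt E$, on letting $R'\to\infty$. $\square$

### 3.2 The Weyl law

For a bounded self-adjoint $G\ge0$, the measure $\mu'\propto e^{-\langle GX,X\rangle/2}\mu$ is Gaussian with covariance $(\Sigma^{-1}+G)^{-1}$. Section 2 therefore applies with $\mu'$ as reference measure.

**Theorem 3.2.** *Let $\Phi(X)=\frac12\langle GX,X\rangle+\Psi(X)$, with $G$ as above and $\Psi$ Lipschitz. Then*
$$N_\nu(E)/N(E)\to\det(I+\Sigma G)^{-1}.$$

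*Proof.* Lemmas 2.3(ii) and 3.1, applied to $\mu'$, give $N_\nu\sim N_{\mu'}$. It remains to compare two Gaussian counts.

Let $\omega_i(s)$ be the ordered eigenvalues of $\Sigma^{-1}+sG$, and put $\omega_i'=\omega_i(1)\ge\omega_i$. First-order perturbation theory gives, for almost every $s$,
$$\frac d{ds}\log\det(I+s\Sigma G)=\operatorname{tr}\big((\Sigma^{-1}+sG)^{-1}G\big)=\sum_i\frac d{ds}\log\omega_i(s).$$
The terms are nonnegative. Integration shows that $\Delta:=\prod_i\omega_i/\omega_i'$ equals $\det(I+\Sigma G)^{-1}$.

Define $N_n'$ as $N_n$, using the $\omega_i'$. Changing only the first $n\ge2$ weights gives
$$\frac{N_{\mu'}(E)}{N(E)}\le\mathbb E_E\left[\frac{N_n'(Y_n)}{N_n(Y_n)}\right]\to\prod_{i\le n}\frac{\omega_i}{\omega_i'}.$$
Here we used (3.1), the bound $N_n'\le N_n$, and $Y_n\ge Y_2\to\infty$ in probability. Hence the upper limit is at most $\Delta$.

For the lower limit, put $R(E)=\sum_{\gamma:\gamma_1=0}(E-|\gamma|_\omega)_+$, and define $R'$ using the $\omega_i'$. Summation over $\gamma_1$ gives
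$$N(E-\omega_1)\le R(E)/\omega_1\le N(E).$$
For $y\ge0$, the continuous function $\omega\mapsto\omega\sum_{k\ge0}(y-k\omega)_+$ is nondecreasing. Indeed, its derivative is $(K+1)(y-K\omega)$ with $K=\lfloor y/\omega\rfloor$. Increasing the finitely many relevant weights one at a time, we conclude that
$$N_{\mu'}(E)\ge R'(E)/\omega_1'\ge\Delta R(E)/\omega_1\ge\Delta N(E-\omega_1)\sim\Delta N(E).\qquad\square$$

### 3.3 Discussion

For a linear inverse problem with finitely many observations and Gaussian noise, $\frac12\log\det(I+\Sigma G)$ is the mutual information between the unknown and the data. Each nat of information thus divides the asymptotic sample complexity by $e^2$. If the forward map is instead bounded and Lipschitz, so is the potential. The prior and posterior then have asymptotically equal sample complexities at every positive noise level.

## 4 Hölder and bounded potentials

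For $\lambda_i\asymp i^{-\alpha}$, balancing the two parts of Lemma 2.3 by means of (2.3) reaches only $\theta>2/(\alpha+1)$. The true threshold requires a cancellation that the min–max principle does not detect.

### 4.1 Stability under bounded potentials

For $0<p<1$ and $\lambda\in\ell^p$, define the effective dimension
$$d(t)=1+\sum_i\min\{1,(\lambda_i/t)^p\}.$$
Note that $tU(t)\le2d(t)$. Lemma 2.3(i) allows a potential of size $a$ to change $\log Z(t)$ by $O(a\,d(t))$. The next theorem improves this to $O(a\sqrt{d(t)}+a^2d(t))$.

**Theorem 4.1 (Stability of the spectrum).** *Let $\Phi$ be Borel measurable with $|\Phi|\le a$, and let $t>0$.*

*(i) If $a\le c$, then*
$$Z_\nu(t)\le Z(t)\exp\big(Ca\sqrt{d(t)}+Ca^2d(t)\big).$$

*(ii) If $k\ge2$ is even and $a\sqrt{d(t)}\le c_k$, then*
$$\sum_j\big|e^{-tE_j(\nu)/k}-e^{-tE_j(\mu)/k}\big|^k\le\big(C_ka\sqrt{d(t)}\big)^kZ(t).$$

*The constants depend only on $p$ and, in (ii), on $k$.*

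The proof is in Appendix A. It follows the quotient of the two heat kernels along an Ornstein–Uhlenbeck bridge. The perturbation appears through $e^{-\Phi}-1$ integrated against a divergence, so no derivative of $\Phi$ enters the estimate. The divergence has mean zero and fluctuations of order $\sqrt{d(t)}$.

### 4.2 Main result

**Theorem 4.2 (Critical Hölder exponent).** *Let $0<\theta<1$.*

*(a) If $\lambda\in\ell^p$ for some $p<\theta$, then $N_\nu\sim N$ for every $\theta$-Hölder $\Phi$.*

*(b) If $\limsup_ii\lambda_i^\theta>0$, there is a bounded $\theta$-Hölder $\Phi$ with*
$$\limsup_{E\to\infty}\frac{N_\nu(E)}{N(E)}\ge\limsup_{t\to0}\frac{Z_\nu(t)}{Z(t)}>1.$$
*If $i\lambda_i^\theta$ is unbounded, both upper limits can be made infinite.*

*(c) The averaged Weyl law $Z_\nu(t)\sim Z(t)$, $t\to0$, holds for every $\theta$-Hölder $\Phi$ if and only if $i\lambda_i^\theta\to0$.*

This implies Result 2, since $i\lambda_i^\theta$ is unbounded when $\theta<p^*$.

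### 4.3 Proof of Theorem 4.2

#### 4.3.1 From heat traces to counting functions

**Lemma 4.3.** *There are constants $C_0,C_1$ with the following properties. For large $E$, define $t=t(E)\in(0,1)$ by*
$$E=U(t)+C_0t^{-1}\log(1/t).$$
*Then $t\to0$ as $E\to\infty$, and*
$$N(E)\le Z(t)e^{tE}\le t^{-C_1}N(E).\tag{4.1}$$
*Moreover, $N(E\pm t^{\delta-1})\sim N(E)$ for every $0<\delta<1$.*

*Proof.* The expression defining $t$ is continuous, decreasing and unbounded near zero. The first inequality in (4.1) is immediate.

Give $\gamma$ the probability $e^{-t|\gamma|_\omega}/Z(t)$. The $\gamma_i$ are then independent geometric variables with ratios $q_i=e^{-t\omega_i}$, and $|\gamma|_\omega$ has mean $U(t)$. Its $i$th summand has variance $\sigma_i^2=\omega_i^2q_i/(1-q_i)^2$ and third absolute central moment at most $C\sigma_i^2(\omega_i+1/t)$. Since $\sigma_i^2\le C\lambda_it^{-3}$, the total variance satisfies $ct^{-2}\le\sigma^2\le Ct^{-3}$ for small $t$.

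If $\omega_i>4t^{-1}\log(1/t)$, the third moment is at most $C\lambda_i\log^4(1/t)$. The sum of all third moments is consequently at most $C\sigma^2t^{-1}\log(1/t)$. By the Berry–Esseen theorem, the distribution function of $(|\gamma|_\omega-U(t))/\sigma$ differs uniformly from the standard normal one by at most $C\log(1/t)/(t\sigma)$.

Put $w=C_0t^{-1}\log(1/t)$ with $C_0$ large. The probability that $|\gamma|_\omega$ lies within $w$ of its mean is at least $w/(5\sigma)$ if $w\le2\sigma$. Otherwise it is at least $3/4$, by Chebyshev's inequality. In both cases it exceeds $t$ for small $t$. Therefore
$$t\le N(E)e^{-t(E-2w)}/Z(t),$$
which proves (4.1) with $C_1=1+2C_0$.

Finally, put $h=t^{\delta-1}$, $\ell=t^{\delta/2-1}$ and $E'=E+h$. Each tail $(\gamma_i)_{i>j}$ admissible at level $E'$ has at least $N_j(1/t)$ completions at level $E'+1/t$. Also, $N(E'+1/t)\le e^2Z(t)e^{tE}$. Thus (3.1) and (4.1) give
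$$\mathbb P_{E'}(Y_j\le\ell)\le\frac{N_j(\ell)}{N_j(1/t)}\,\frac{N(E'+1/t)}{N(E')}\le C_jt^{j\delta/2-C_1}.$$
Fix $j>2C_1/\delta$. Then (3.2), at level $E'$ with shift $2h$, gives $N(E-h)\sim N(E+h)$. $\square$

#### 4.3.2 Sufficiency

Given $t\in(0,1)$, split $\Phi$ by (2.3) with $r=\sqrt t$. The Lipschitz part has constant $L=Ct^{(\theta-1)/2}$, and the remainder $\Phi_2$ is bounded by $a=Ct^{\theta/2}$. Let $\nu'\propto e^{-\Phi_2}\mu$.

*Proof of (a).* Take $t=t(E)$, $\delta=(\theta-p)/4$ and $h=t^{\delta-1}$. Both $d(t)$ and $tE$ are $O(t^{-p})$. For large $E$, it follows that
$$a\sqrt{d(t)}\le Ct^{2\delta},\qquad L\sqrt E+L^2\le Ct^{2\delta-1}\le h/2.$$
Lemma 2.3(ii) gives $N_{\nu'}(E-h/2)\le N_\nu(E)\le N_{\nu'}(E+h/2)$.

Call an index $j$ exceptional if
$$E_j(\nu')\le E+h/2<E+h<E_j(\mu)\quad\text{or}\quad E_j(\mu)\le E-h<E-h/2<E_j(\nu').$$
Each such index contributes at least $e^{-tE-1}(th/2k)^k$ to the sum in Theorem 4.1(ii). By (4.1), their number is at most
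$$C_kt^{k\delta}Z(t)e^{tE}\le C_kt^{k\delta-C_1}N(E).$$
Fix an even $k>C_1/\delta$. Then
$$N(E-h)-o(N(E))\le N_\nu(E)\le N(E+h)+o(N(E)),$$
and Lemma 4.3 completes the proof. $\square$

*Proof of sufficiency in (c).* Choose $p\in(\theta,1)$. The assumption $\lambda_i=o(i^{-1/\theta})$ gives $d:=d(t)=o(t^{-\theta})$. Hence $a\sqrt d$ and $\eta:=L\sqrt{td}$ tend to zero. For small $t$, Lemma 2.3(ii) gives
$$t|E_j(\nu)-E_j(\nu')|\le\eta\big(1+tE_j(\nu')/d\big).$$
With $t_\pm=t(1\pm\eta/d)$, we obtain
$$e^{-\eta}Z_{\nu'}(t_+)\le Z_\nu(t)\le e^\eta Z_{\nu'}(t_-).$$
Theorem 4.1(ii) with $k=2$ shows that $Z_{\nu'}(t_\pm)\sim Z(t_\pm)$. Finally, $|\log Z(t_\pm)-\log Z(t)|\le\eta tU(t/2)/d\le C\eta$. $\square$

#### 4.3.3 Necessity

We prove (b), which also gives necessity in (c). For dyadic $t$, let $I_t=\{i:t/2<\lambda_i\le t\}$ and $n=|I_t|$. By summation of a geometric series, $nt^\theta\to0$ would imply $i\lambda_i^\theta\to0$. Likewise, boundedness of the first sequence would imply boundedness of the second. We may therefore restrict $t$ to a sequence tending to zero along which $nt^\theta\to\kappa\in(0,\infty]$, with $\kappa=\infty$ if $i\lambda_i^\theta$ is unbounded.

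*Step 1: One block.* For $i\in I_t$, put
$$v_i=\lambda_i\coth(t\omega_i/2)\asymp t,\qquad c_i=t(\omega_i-1/v_i)=\frac{2t\omega_i}{e^{t\omega_i}+1}\asymp1.$$
Fix a smooth odd function $\chi$, supported in $[-1,1]$ and positive on $(0,1)$. Define
$$S=n^{-1/2}\sum_{i\in I_t}c_i(x_i^2/v_i-1),\qquad\Phi_t=-t^{\theta/2}\chi(S)\in C_c^\infty(\mathbb R^{I_t}).$$
On $\{|S|\le1\}$ we have $\sum_{i\in I_t}x_i^2/v_i\le Cn$, and hence $\|\nabla S\|^2\le C/t$. Thus
$$|\Phi_t|\le Ct^{\theta/2},\qquad\|\nabla\Phi_t\|\le Ct^{(\theta-1)/2}.\tag{4.2}$$
Gaussian integration by parts and the central limit theorem give, for small $t$,
$$-t\int\mathcal A\Phi_t\,d\mu_t=t^{\theta/2}\sqrt n\int S\chi(S)\,d\mu_t\ge c\sqrt{nt^\theta}.$$

Let $V_t$ correspond to $\Phi_t$ as in (2.2), and put $R_t(s)=\operatorname{tr}e^{-s(\mathcal A+V_t)}/\operatorname{tr}e^{-s\mathcal A}$, with traces taken on $\mathbb R^{I_t}$. Jensen's inequality in the Feynman–Kac formula (the Peierls–Bogoliubov inequality) gives
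$$\log R_t(t)\ge-t\int V_t\,d\mu_t\ge c\sqrt{nt^\theta}-Ct^\theta.\tag{4.3}$$
For fixed $t$, boundedness of $V_t$ implies $R_t(s)\to1$ as $s\to0$.

*Step 2: Infinitely many blocks.* Choose $t_1>t_2>\cdots$ recursively from our sequence so that
$$\prod_{j\le l}R_{t_j}(t_{l+1})\ge1-1/l,\qquad\prod_{i:\lambda_i\le t_{l+1}}(1-e^{-t_l\omega_i})\ge1-1/l.$$
The function $\Phi=\sum_l\Phi_{t_l}$ is bounded. It is $\theta$-Hölder by (4.2), because
$$\sum_l\min\{t_l^{\theta/2},\,rt_l^{(\theta-1)/2}\}\le Cr^\theta.$$

The measure $\nu$ is a product over the blocks and the remaining coordinates. Restricting the min–max principle to functions of the coordinates with $\lambda_i>t_{l+1}$ gives
$$\frac{Z_\nu(t_l)}{Z(t_l)}\ge\prod_{j\le l}R_{t_j}(t_l)\prod_{i:\lambda_i\le t_{l+1}}(1-e^{-t_l\omega_i})\ge(1-o(1))R_{t_l}(t_l).$$
By (4.3), $\limsup Z_\nu/Z\ge e^{c\sqrt\kappa}$. The comparison with $\limsup N_\nu/N$ follows from $Z_\nu(t)=t\int_0^\infty e^{-tE}N_\nu(E)\,dE$ and $Z(t)\to\infty$. $\square$

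### 4.4 Bounded measurable potentials

**Theorem 4.4.** *Let $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$. There are $c,C>0$, depending only on $\mu$, such that the following hold.*

*(i) For every bounded Borel $\Phi$, $\liminf_m\Theta_m(\nu)/\Theta_m(\mu)\ge1$.*

*(ii) If $\operatorname{osc}\Phi\le a\le1$, then $\limsup_m\Theta_m(\nu)/\Theta_m(\mu)\le1+Ca^2$.*

*(iii) For each $0<a\le1$, some $\Phi$ with $\operatorname{osc}\Phi\le a$ has $\limsup_m\Theta_m(\nu)/\Theta_m(\mu)\ge1+ca^2$.*

*Proof.* Fix $p\in(1/\alpha,1)$. Comparison with integrals shows that $d(t)$, $tU(t)$ and the quantity $t^2\sigma^2$ from Lemma 4.3 all have order $t^{-1/\alpha}$.

*Proof of (ii).* By Lemma 2.3(i), we may assume that $a$ is small. Take $E=E_m(\mu)-1$ and $t=t(E)$. Combine $N(E)<m\le Z_\nu(t)e^{tE_m(\nu)}$ with Theorem 4.1(i) and (4.1). This gives
$$t(E-E_m(\nu))\le C_1\log(1/t)+Ca\sqrt{d(t)}+Ca^2d(t).$$
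Divide by $tE\asymp d(t)$ and apply Proposition 2.2.

*A family of test functions.* Put $\rho=e^{-\Phi}$ and $S=S_t=\frac12\log M_t(x,x)$. Differentiating (2.1) gives
$$\sum_\gamma e^{-t|\gamma|_\omega}H_\gamma^2=e^{2S},\qquad\sum_\gamma e^{-t|\gamma|_\omega}\|\nabla H_\gamma\|^2=e^{2S}\big(\|\nabla S\|^2+U(t)-U(2t)\big).$$
Under $\mu_t$, the $\partial_iS$ are independent centered Gaussians with variances $\omega_i/(e^{2t\omega_i}-1)\le1/(2t)$. Hence $\|\nabla S\|^2/U(2t)-1$ tends to zero in $L^2(\mu_t)$.

Let $\varphi:\mathbb R\to\mathbb R$ be continuous and piecewise linear with $|\varphi|,|\varphi'|\le1$. Put $f_\gamma=e^{\varphi(S)}H_\gamma$. The preceding identities give, uniformly in $\varphi$,
$$\bar E:=\frac{\sum_\gamma e^{-t|\gamma|_\omega}\int\|\nabla f_\gamma\|^2d\nu}{\sum_\gamma e^{-t|\gamma|_\omega}\int f_\gamma^2\,d\nu}=U(t)-(1-\vartheta+o(1))U(2t),\tag{4.4}$$
where
$$\vartheta=\frac{\int(1+\varphi'(S))^2e^{2\varphi(S)}\rho\,d\mu_t}{\int e^{2\varphi(S)}\rho\,d\mu_t}.$$

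Normalize the operator $\sum_\gamma e^{-t|\gamma|_\omega}f_\gamma\otimes f_\gamma$ on $L^2_\nu$ to have trace one. Since $e^{2\varphi(S)}\rho$ is bounded above and below, its $j$th largest eigenvalue is at most $C_\Phi e^{-tE_j(\mu)}/Z(t)$.

Fix $\eta>0$ and suppose that $E_m(\mu)\le(1-\eta)U(t)$. By Chebyshev's inequality, the first $m$ of these eigenvalues have sum $o(1)$. The operator therefore has trace $o(1)$ on the span of the first $m-1$ eigenfunctions for $\nu$. On the orthogonal complement, Rayleigh quotients are at least $E_m(\nu)$. Consequently,
$$(1-o(1))E_m(\nu)\le\bar E.\tag{4.5}$$

*Proof of (i).* Take $\varphi=0$, so that $\vartheta=1$. Choose $t$ with $E_m(\mu)=(1-\eta)U(t)$, apply (4.4) and (4.5), and let $\eta\to0$.

*Proof of (iii).* We use a laminate, as in classical homogenization. Let $\varrho$ be $1$-periodic, equal to $1$ on $[0,1/2)$ and to $e^a$ on $[1/2,1)$. Put $b=\tanh(a/2)$. Let $\varphi_0$ be the continuous periodic function with $\varphi_0(0)=0$ and slopes $b$ and $-b$ on these intervals.

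The variance of $x_1$ under $\mu_t$ tends to infinity. We can therefore choose $t_l\to0$ and disjoint sets $G_l=\{R_l\le|x_1|<R_{l+1}\}$ with $\mu_{t_l}(G_l)\to1$. For numbers $k_l\ge l$, set $\rho=\varrho(k_lS_{t_l})$ on $G_l$ and $\rho=1$ elsewhere. At time $t_l$, use $\varphi(r)=\varphi_0(k_lr)/k_l$.

The law of $S_{t_l}$ under $\mu_{t_l}$ has a density. Hence $k_lS_{t_l}$ becomes uniformly distributed modulo one as $k_l\to\infty$. If each $k_l$ is large enough, then
$$\vartheta\to\frac{(1+b)^2+e^a(1-b)^2}{1+e^a}=1-b^2.$$
Since $U(2t)\asymp U(t)$, formula (4.4) gives $\bar E\le(1-ca^2)U(t_l)$ for large $l$.

Apply (4.5) to the largest $m$ with $E_m(\mu)\le(1-\eta)U(t_l)$. The gaps in the Gaussian spectrum are at most $\omega_1$, so $E_m(\mu)\sim(1-\eta)U(t_l)$. Letting $\eta\to0$ proves the claim. $\square$

### 4.5 Discussion

For any Hölder potential, Lemma 2.3 and (2.3) already give $\Theta_m(\nu)\sim\Theta_m(\mu)$. In finite dimensions, $N$ is asymptotic to a power by (3.1), and the Weyl law follows. The threshold in Theorem 4.2 thus arises from the curse of sample complexity itself: asymptotically equal errors can correspond to sample sizes with unbounded ratio.

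As an example, let $\mu$ be the law of the Brownian bridge in $L^2(0,1)$, so that $\omega_i=\pi^2i^2$. Then $N(E)$ counts the partitions into squares of all integers up to $E/\pi^2$. By Wright (1934), the number of such partitions of $n$ is asymptotic to
$$\frac{K}{2\sqrt3\,\pi^{3/2}}\,n^{-7/6}e^{3Kn^{1/3}},\qquad K=\big(\pi\zeta(3/2)^2/16\big)^{1/3}.$$
Summing over $n$ and applying Theorem 4.2, we obtain
$$m_\nu(\varepsilon)\sim\frac{\varepsilon}{\sqrt{12\pi}}\exp\left(3\Big(\frac{\zeta(3/2)^2}{16\pi\varepsilon^2}\Big)^{1/3}\right)$$
for every potential that is Hölder of order greater than $1/2$. This includes $\Phi(X)=\int_0^1v(X(s))\,ds$ for any globally Hölder $v$ of such an order, the form that arises for bridges of gradient diffusions. The formula fails for some bounded $1/2$-Hölder potential.

## 5 Conclusions

The Gaussian lattice count gives the asymptotically exact sample complexity for a large family of measures without product structure. Lipschitz potentials preserve it for every covariance, and quadratic potentials change it by a determinant. For Hölder potentials, the critical exponent is the summability exponent of the PCA eigenvalues. For power-law spectra, even a bounded discontinuous potential affects the asymptotic error only upward and only to second order.

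## A Proof of Theorem 4.1

Until the last step, we work on $\mathbb R^n$ with $\Phi\in C_c^\infty(\mathbb R^n)$ and $|\Phi|\le a$. Put $\rho=e^{-\Phi}$, and let $K_s$ be the kernel of $e^{-s(\mathcal A+V)}$ with respect to $\mu$. Constants depend only on $p$, and on $k$ where indicated.

### A.1 A pointwise estimate

Fix $\tau>0$ and $x,y\in\mathbb R^n$. For $0<s\le\tau/2$, put
$$h=M_s(x,\cdot),\qquad\widetilde h=\frac{M_{\tau-s}(\cdot,y)}{M_\tau(x,y)},\qquad\beta=\beta_s=h\widetilde h\mu.$$
The bridge marginal $\beta$ is a product of Gaussians. Its variances satisfy
$$\frac1{v_i}=\frac{\omega_i}2\big(\coth\omega_is+\coth\omega_i(\tau-s)\big),\qquad\frac12\le\frac s{v_i}\le1+\omega_is.\tag{A.1}$$
Set $B=\nabla\log h$ and $\widetilde B=\nabla\log\widetilde h$. Then
$$B_i(z)=\frac{\omega_i(x_i-e^{-\omega_is}z_i)}{2\sinh\omega_is},\tag{A.2}$$
and $\widetilde B_i$ has the same form with $(y,\tau-s)$ in place of $(x,s)$. With $g=(2s/\tau)^p$, define
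$$Q_i(x,y)=\int_0^{\tau/2}\frac s{v_i}\int\big(gB_i^2+g^{-1}\widetilde B_i^2\big)\,d\beta_s\,ds,\qquad Q=1+\sum_i\big(Q_i(x,y)+Q_i(y,x)\big).$$

**Proposition A.1.** *If $a\le c$, then*
$$\left|\frac{K_\tau(x,y)}{M_\tau(x,y)}-1\right|\le\exp\big(Ca\sqrt Q+Ca^2Q\big)-1.$$

*Proof.* Put $\psi_s=\rho^{-1/2}K_s(x,\cdot)/M_s(x,\cdot)$. By the Feynman–Kac formula, $K_s(x,z)/M_s(x,z)$ is the expectation of $\exp(-\int_0^sV)$ along the bridge from $x$ to $z$. This bridge is a linear function of its endpoints plus a centered Gaussian process that does not depend on them. Hence $\psi_s$ has bounded spatial derivatives, and
$$|\log\psi_s|\le a/2+s\|V\|_\infty.\tag{A.3}$$
These facts justify the differentiations and integrations by parts below.

*Step 1: A differential identity.* Let $q=1+\kappa g$, where $\kappa\in\{1,-1/2\}$, and put
$$I=\int\psi_s^q\rho\,d\beta,\qquad\Lambda=\frac{\log I}q,\qquad\chi=\frac{\psi_s^{q/2}}{\sqrt I},\qquad W=\frac{q-1}qB+\frac1q\widetilde B.$$
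Identifying $\beta$ with its Lebesgue density, write $\operatorname{div}_\beta W=\beta^{-1}\operatorname{div}(\beta W)$. The forward and backward heat equations read
$$\partial_s\log h=\operatorname{div}_\beta B-B\cdot\widetilde B,\qquad\partial_s\log\widetilde h=-\operatorname{div}_\beta\widetilde B+B\cdot\widetilde B.$$

The function $f=\psi h$ solves the heat equation for $\rho\mu$, and $I=\int f^qh^{1-q}\widetilde h\rho\,d\mu$. With $q$ held fixed, we therefore have
$$\begin{aligned}\frac{\partial_sI}q&=-\int\nabla(\psi^{q-1}\widetilde h)\cdot\nabla(\psi h)\,\rho\,d\mu+\int\psi^q\big(B\cdot\widetilde B-\operatorname{div}_\beta W\big)\rho\,d\beta\\&=-(q-1)\int\psi^{q-2}\|\nabla\psi\|^2\rho\,d\beta-\int\operatorname{div}_\beta(\psi^qW)\,\rho\,d\beta.\end{aligned}$$
In the last integral, $\rho$ may be replaced by $\rho-1$. Including the contribution of $q'=p(q-1)/s$, we obtain
$$\Lambda'=-\frac{q-1}{q^2}\mathcal D-\mathcal R,\tag{A.4}$$
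where
$$\mathcal D=4\int\|\nabla\chi\|^2\rho\,d\beta-\frac ps\int\chi^2\log\chi^2\,\rho\,d\beta,\qquad\mathcal R=\int(\rho-1)\operatorname{div}_\beta(\chi^2W)\,d\beta.$$

*Step 2: Dissipation.* Put $J=s\int\|\nabla\chi\|^2d\beta$. Since $v_i\le2s$, the Gaussian logarithmic Sobolev inequality gives $\operatorname{Ent}_\beta(\chi^2)\le4J$. Following Holley and Stroock, write
$$\operatorname{Ent}_\beta(F)=\inf_{r>0}\int\big(F\log(F/r)-F+r\big)\,d\beta.$$
The integrand is nonnegative, so replacing $\beta$ by $\rho\beta$ multiplies this infimum by at most $e^a$. Since $\int\chi^2\rho\,d\beta=1$ and $\int\rho\,d\beta\ge e^{-a}$, it follows that
$$\int\chi^2\log\chi^2\,\rho\,d\beta\le4e^aJ+a.$$
As $p<1$, for small $a$ we conclude that
$$s\mathcal D\ge4(e^{-a}-pe^a)J-a\ge cJ-a.\tag{A.5}$$

*Step 3: The remainder.* Let $\xi_i$ be the standardized coordinates under $\beta$. Write $W_i=w_i-r_i\sqrt{v_i}\,\xi_i$. By (A.2) and $g\ge2s/\tau$,
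$$|r_i|\le\frac g{2s}+\frac2\tau\le\frac{2g}s.$$
Define
$$\sigma^2=\sum_i(r_i^2+w_i^2/v_i)=\sum_iv_i^{-1}\int W_i^2\,d\beta.$$
Integration by parts and Young's inequality give
$$\int\chi^2\xi_i^2\,d\beta\le2\int\chi^2d\beta+4v_i\int|\partial_i\chi|^2d\beta.$$
Hence $\int\chi^2\|W\|^2d\beta\le C(s\sigma^2+g^2J/s)$. By Cauchy–Schwarz,
$$\int|\chi\nabla\chi\cdot W|\,d\beta\le C\big(\sigma\sqrt J+gJ/s\big).\tag{A.6}$$

Next,
$$\Xi:=\operatorname{div}_\beta W=\sum_i\big(r_i(\xi_i^2-1)-w_i\xi_i/\sqrt{v_i}\big).$$
For $|u|\le s/(8g)$, we have $|ur_i|\le1/4$. Evaluating the Gaussian integrals then gives $\log\int e^{u\Xi}d\beta\le2u^2\sigma^2$. For positive $u$ in this range, the entropy inequality yields
$$u\int\chi^2|\Xi|\,d\beta\le4J+e^a(\log2+2u^2\sigma^2).$$
Choosing $u=\min\{\sqrt{1+J}/\sigma,\ s/(8g)\}$ and using (A.6), we find
$$|\mathcal R|\le Ca\big(\sigma\sqrt{1+J}+g(1+J)/s\big).\tag{A.7}$$

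*Step 4: Integration.* We have $|q-1|/q^2\asymp g$. For small $a$, Young's inequality lets (A.5) absorb the terms containing $J$ in (A.7). Thus (A.4) implies
$$\operatorname{sgn}(\kappa)\Lambda'\le C\big(ag/s+a\sigma+a^2s\sigma^2/g\big).$$
Now $\int_0^{\tau/2}g\,ds/s=1/p$ and $\int_0^{\tau/2}s\sigma^2/g\,ds\le8Q$. Also, $\limsup_{s\to0}|\Lambda(s)|\le2a$ by (A.3). Integration and Cauchy–Schwarz give, for $\psi=\psi_{\tau/2}$ and $\beta=\beta_{\tau/2}$,
$$\|\psi\|_{L^2(\beta)}\le e^\delta,\qquad\int\sqrt\psi\,d\beta\ge e^{-\delta},\qquad\delta=C(a\sqrt Q+a^2Q).$$

The same bounds hold for the function $\widetilde\psi$ obtained by exchanging $x$ and $y$. The semigroup property gives
$$\frac{K_\tau(x,y)}{M_\tau(x,y)}=\int\psi\widetilde\psi\rho\,d\beta\le e^{a+2\delta}.$$
The variances of $\sqrt\psi$ and $\sqrt{\widetilde\psi}$ are at most $e^\delta-e^{-2\delta}$. For $\delta\le1$, this implies
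$$\int\sqrt{\psi\widetilde\psi}\,d\beta\ge2e^{-2\delta}-e^\delta\ge1-C\delta.$$
By Jensen's inequality, $K_\tau/M_\tau\ge1-C\delta$. For $\delta>1$, the same bound follows from positivity. This proves the proposition. $\square$

### A.2 Averaging over loops

Let $k\ge2$ and $\tau=t/k$. Give $(X_1,\dots,X_k)$ the centered Gaussian law with density
$$Z(t)^{-1}\prod_{l=1}^kM_\tau(X_l,X_{l+1}),\qquad X_{k+1}=X_1,$$
with respect to $\mu^{\otimes k}$. This law is invariant under cyclic shifts and reversal, and different coordinates are independent.

**Lemma A.2.** *For $0\le u\le c$, we have $\mathbb Ee^{uQ(X_1,X_2)}\le e^{Cu\,d(\tau)}$.*

*Proof.* Given $(x,y)=(X_1,X_2)$, draw $z$ from $\beta_s$. Then $(x,z)$ has density $M_s(x,z)M_{t-s}(z,x)/Z(t)$. By (2.1),
$$\mathbb Ex_iz_i=\lambda_i\frac{e^{-\omega_is}+e^{-\omega_i(t-s)}}{1-e^{-\omega_it}},\qquad\mathbb Ex_i^2=\mathbb Ez_i^2=\lambda_i\coth(t\omega_i/2).$$
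It follows that $\mathbb E(x_i-e^{-\omega_is}z_i)^2=\lambda_i(1-e^{-2\omega_is})$. Using (A.2), and arguing symmetrically for $\widetilde B_i$, we get
$$\mathbb EB_i^2=\frac{\omega_i}{e^{2\omega_is}-1}\le\frac{e^{-\omega_is}}{2s},\qquad\mathbb E\widetilde B_i^2\le\frac{e^{-\omega_i\tau/2}}\tau.$$
By (A.1) and $0<p<1$,
$$\mathbb EQ_i\le\int_0^{\tau/2}(1+\omega_is)\left(\frac{ge^{-\omega_is}}{2s}+\frac{e^{-\omega_i\tau/2}}{g\tau}\right)ds\le C\min\{1,(\omega_i\tau)^{-p}\}.$$

Each $T=Q_i(x,y)+Q_i(y,x)$ is a nonnegative constant plus a nonnegative quadratic form in $(x_i,y_i)$. Diagonalization gives $\mathbb Ee^{uT}\le e^{2u\mathbb ET}$ whenever $u\mathbb ET\le1/4$. Multiply these bounds over $i$. $\square$

### A.3 Completion of the proof

Put $d=d(\tau)\le k\,d(t)$ and $r=K_\tau/M_\tau$. Since $\sqrt Q\le\sqrt d\,(1+Q/d)$, Proposition A.1 gives
$$|r-1|\le e^{\eta(1+Q/d)}-1,\qquad\eta=C(a\sqrt d+a^2d).$$
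For $k=2$, we have $Z_\nu(t)=Z(t)\,\mathbb Er(X_1,X_2)^2$. As $\eta/d\le Ca$, Lemma A.2 proves (i).

For (ii), we use the Lidskii–Mirsky inequality (Simon, 2005, Ch. 1): the $\ell^k$-distance between the ordered singular values of two compact operators is at most the Schatten $k$-norm of their difference. For even $k$, the sum in (ii) is consequently at most
$$\operatorname{tr}\big(e^{-\tau(\mathcal A+V)}-e^{-\tau\mathcal A}\big)^k=Z(t)\,\mathbb E\prod_{l=1}^k\big(r(X_l,X_{l+1})-1\big)\le Z(t)\,\mathbb E|r(X_1,X_2)-1|^k,$$
by Hölder's inequality. Lemma A.2 gives $\mathbb Ee^{cQ/d}\le C$. If $\eta$ is small in terms of $k$, the inequality $e^v-1\le ve^v$ bounds the last expectation by $(C_k\eta)^k$. This proves (ii).

Finally, let $\Phi$ be a Borel function on $\mathcal X$ with $|\Phi|\le a$. Along a sequence of dimensions $n\to\infty$, choose $\Phi_n\in C_c^\infty(\mathbb R^n)$ with $|\Phi_n|\le a$ and $\Phi_n\to\Phi$ almost everywhere. Let $\nu_n\propto e^{-\Phi_n}\mu$.

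Testing on a fixed subspace gives $\limsup_nE_j(\nu_n)\le E_j(\nu)$. Conversely, the first $j$ normalized eigenfunctions for $\nu_n$ are bounded in $W^{1,2}_\mu$. Along a subsequence realizing the lower limit, they converge weakly in that space and strongly in $L^2_\mu$. Their limits are orthonormal in $L^2_\nu$. For each fixed linear combination $f_n$, with limit $f$, we have
$$e^{-\Phi_n/2}\nabla f_n\rightharpoonup e^{-\Phi/2}\nabla f.$$
Lower semicontinuity and the min–max principle give $E_j(\nu)\le\liminf_nE_j(\nu_n)$.

By the product structure, the spectrum for $\nu_n$ below $\omega_{n+1}$ is that of its marginal on $\mathbb R^n$. Each eigenvalue of the finite-dimensional problems therefore converges to the corresponding $E_j(\nu)$. The finite-dimensional versions of $Z(t)$ and $d(t)$ are bounded by the infinite-dimensional ones. Fatou's lemma now gives (i) and (ii) on $\mathcal X$. $\square$
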